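\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cL}{\mathcal L}
\newcommand{\te}{t_{\mathrm e}}
\newcommand{\taue}{\tau_{\mathrm e}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1: #2}\ }

\title{First-Layer Bounds Give a Short Proof of\\ Training-Time Scaling in Deep Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On regression tasks with power-law spectra, the loss of a deep linear network decays as a power of the training time. Watanabe, Karakida and Teramae recently proved that depth raises the exponent on difficult tasks, leaves it unchanged on easy tasks, and contributes a logarithmic factor at the boundary. Their proof treats the network as a perturbation of a balanced one, and much of it is spent on the accumulated error. We give a short, self-contained proof of the full theorem that has no perturbation term. We follow a single scalar, the operator norm of the first layer on the low-variance input directions. It obeys a differential inequality in which the unknown predictor norm can be cancelled. Gr\"onwall's inequality, used where a weighted loss is largest, then gives the growth of the predictor and the decay of the loss in all three regimes at once. The same argument covers standard initialization on difficult tasks.
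\end{abstract}

\section{Introduction}

The loss of a neural network often falls as a power of the training time \citep{kaplan}, and one would like to know how the architecture enters the exponent. Deep linear networks are a convenient test case, since their depth changes the training dynamics and not the set of predictors \citep{saxe,arora}.

\citet{wkt} settled the question for gradient flow from small Gaussian initialization. For depth $L$ and task exponent $p$, the loss decays with exponent $pL/[1+p(L-1)]$ if $p<1$ and with exponent $p$ if $p>1$, with a logarithmic correction at $p=1$. To our knowledge, theirs is the only proof. It passes through more than twenty intermediate statements. It expands the preconditioner around its balanced form, changes variables, applies variation of constants, and bounds the remainder over dyadic time intervals in two separate bootstrap arguments.

In this work, we prove the same theorem from five short lemmas and two propositions. The hypotheses, the time window, the two-sided bounds and the exponentially small failure probability are unchanged (Theorem~\ref{thm:main}). Beyond calculus, we use only three standard Gaussian tail bounds. We make three contributions.

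\begin{itemize}
\item \textbf{A first-layer inequality replaces the perturbation analysis.}
We bound the unlearned modes through the corresponding columns of the first layer (Lemma~\ref{lem:tail}). Only the sizes of the layers are needed, up to constant factors, so imbalance produces no remainder.
\item \textbf{One argument covers difficult, boundary and easy tasks.}
It suffices to estimate a weighted loss at the time when it is largest (Lemma~\ref{lem:max}). One weight gives the predictor norm (Proposition~\ref{prop:norm}) and a second gives the loss (Proposition~\ref{prop:loss}). The regimes are distinguished only when explicit functions are evaluated.
\item \textbf{Small initialization is needed only for the loss.}
The law for the predictor norm holds for every task and every initialization scale $s\le1$. For $p\ge1$ and $L\ge2$, the earlier proof required $s\to0$ as the dimension grows. The known result for standard initialization also follows with no separate analysis (Corollary~\ref{cor:standard}).
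\end{itemize}

\section{Related Work}

\paragraph{Balance and Convergence in Deep Linear Networks.}
Gradient flow conserves the differences between the Gram matrices of adjacent layers \citep{arora,du}. Approximate balance is known to bound each layer in terms of the product \citep[Proposition~3.2]{nrt}, and Lemma~\ref{lem:layers} is a bound of this kind. \citet{marion} prove exponential convergence for scalar outputs by keeping only the first layer's share of the dissipation. They also use the fact that a loss below that of the zero predictor keeps the predictor away from the origin. Both ideas appear in Lemma~\ref{lem:escape}. Another line of work writes the balanced two-layer dynamics as a time-warped mirror flow \citep{azulay,vega}. We do not need that structure.

\paragraph{Training-Time Scaling and Spectral Cutoffs.}
\citet{bap} found that feature learning in a two-layer model improves the exponent on difficult tasks, and \citet{bp} predicted the same exponent at greater depth. \citet{wkt} proved that, in the setting below, the exponent keeps growing with depth.

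We take a good deal from the last paper besides its theorem. The clock $\tau$, the order of the argument (norm, loss, training time), and the role of inequality \eqref{eq:regular} are theirs. So are the initialization estimates, the layer amplitudes in Lemma~\ref{lem:layers}, the use of an early loss decrease to leave the origin, and the projection arguments for lower bounds. They also split the spectrum at a level of order $1/\tau$, a device known for dissipative equations as Fourier splitting \citep{schonbek}. We reprove everything of theirs that we use. The new step is Lemma~\ref{lem:tail}, together with its use at a maximum of the weighted loss.

\section{Problem Setup}

\paragraph{Notation.}
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. By $f\lesssim h$ we mean $f\le Ch$, and $f\asymp h$ means $f\lesssim h\lesssim f$. Positive constants $c,C$ may depend on the fixed parameters $a,b,c_\lambda,c_\beta,L,\taue$ below and on the width ratios. They never depend on $d$, $s$ or time.

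\paragraph{Data distribution.}
The input covariance is $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and the target vector is $\beta\in\mathbb R^d$, where
\[
\lambda_i=c_\lambda i^{-a},\qquad \beta_i=c_\beta i^{-b},\qquad a,c_\lambda,c_\beta>0,\qquad p=\frac{a+2b-1}{a}>0.
\]
A task is difficult if $p<1$ and easy if $p>1$.

\paragraph{Model.}
Let $L\ge1$ and $W_k\in\mathbb R^{n_k\times n_{k-1}}$, with $n_0=d$, $n_L=1$ and $n_k\asymp d$ for $1\le k<L$. Put $W_{j:k}=W_j\cdots W_k$, an empty product being the identity. The predictor is $\theta=W_{L:1}^\top$. We write
\[
r=\|\theta\|,\qquad \sigma=r^{1/L},\qquad \gamma=\frac{L-1}{L}<1,\qquad\text{so that}\quad \sigma^{L-1}=r^\gamma.
\]

\paragraph{Training algorithm and initialization.}
The loss is $\cL=\frac12\|\Sigma^{1/2}(\beta-\theta)\|^2$. With $g=\Sigma(\beta-\theta)$, gradient flow in the training time $t$ reads
\begin{equation}\label{eq:flow}
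\dot W_k=W_{L:k+1}^\top\,g^\top\,W_{k-1:1}^\top.
\end{equation}
The initial entries are independent, and those of $W_k(0)$ have law $\mathcal N(0,s^2/n_{k-1})$.

\section{Training-Time Scaling from the First Layer}

Following \citet{wkt}, we use the reparameterized time
\[
\tau(t)=\int_0^t r^{2\gamma}\,dt.
\]
A dot denotes $d/dt$ and a prime denotes $d/d\tau$. We write quantities as functions of either time, and the letter $u$ always denotes a value of $\tau$. The scaling window ends at $\tau_+=c_0d^a$, where $c_0\le2^{-a}$ is a small constant.

\begin{assumption}[Small initialization]\label{ass:small}
For a sufficiently small constant $\delta\in(0,1]$,
\[
s^2\le
\begin{cases}
\delta, & p<1,\\
\delta(\log d)^{-\gamma}, & p=1,\\
\delta d^{-a(p-1)}, & p>1.
\end{cases}
\]
\end{assumption}

This assumption is in force only where we say so. Elsewhere we require just $0<s\le1$. All estimates below hold for sufficiently large $d$ on one event $\mathcal E$ of probability at least $1-Ce^{-cd}$, defined in Lemma~\ref{lem:init}.

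\paragraph{Overview of the analysis.}
We first show that no layer exceeds the scale $\sigma$ (Section~\ref{sec:escape}). This turns the equation of the first layer into two bounds on the unlearned modes (Section~\ref{sec:tail}). The first bound determines the predictor norm. Once the norm is known, the second determines the loss, and a change of clock finishes the proof (Section~\ref{sec:scaling}).

\subsection{Layer Scales and Escape from the Origin}\label{sec:escape}

Collect the upper layers in the vector $v=W_{L:2}^\top$. Then
\begin{equation}\label{eq:first}
\theta=W_1^\top v,\qquad \dot W_1=vg^\top.
\end{equation}
The next lemma contains everything we need to know about the upper layers.

\begin{lemma}[Layer scales and escape]\label{lem:escape}
At all times,
\begin{gather}
\cL\lesssim1,\qquad \|W_1\|\lesssim\sigma,\qquad \|v\|\asymp r^\gamma,\qquad \|g\|^2\lesssim-\cL',\label{eq:scales}\\
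s^L+\min\{\tau,1\}\lesssim r\lesssim s^L+\tau.\label{eq:early}
\end{gather}
In particular, $t\mapsto\tau(t)$ is an increasing diffeomorphism of $[0,\infty)$.
\end{lemma}
The proof is in Appendix~\ref{app:escape}.

\subsection{First-Layer Control of the Unlearned Modes}\label{sec:tail}

For $T>0$, let $P_T$ project onto the coordinates $i>T^{1/a}$, and put $Q_T=I-P_T$. The modes retained by $P_T$ have $\lambda_i<c_\lambda/T$, so they should be largely unlearned until $\tau$ is of order $T$.

We follow the scalar $x=\|W_1P_T\|$, which bounds these modes through $\|P_T\theta\|\le\|v\|x$. Equation~\eqref{eq:first} leads to
\begin{equation}\label{eq:key}
x'\lesssim r^{-\gamma}\,T^{-(1+p)/2}+x/T.
\end{equation}
This still involves the unknown norm $r$. However, a block of the first layer is no larger than the whole layer, so $x^{L-1}\lesssim\sigma^{L-1}=r^\gamma$. Multiplying \eqref{eq:key} by $x^{L-1}$ therefore removes $r$:
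\begin{equation}\label{eq:keyL}
(x^L)'\lesssim T^{-(1+p)/2}+x^L/T.
\end{equation}
Integrating the two inequalities gives the main tool of the paper.

\begin{lemma}[First-layer bounds]\label{lem:tail}
Fix $\kappa>0$. For $\tau>0$ and $T\ge\kappa\tau$, with constants depending on $\kappa$,
\begin{align}
\|P_T\theta(\tau)\|&\lesssim r(\tau)^\gamma\Bigl(s^L+\tau\,T^{-(1+p)/2}\Bigr)^{1/L},\label{eq:tail1}\\
\|P_T\theta(\tau)\|&\lesssim r(\tau)^\gamma\Bigl(s+T^{-(1+p)/2}\int_0^\tau r(u)^{-\gamma}\,du\Bigr).\label{eq:tail2}
\end{align}
\end{lemma}
The proof is in Appendix~\ref{app:spectral}.

\subsection{Predictor Norm and Loss Scaling}\label{sec:scaling}

\subsubsection{Growth of the predictor norm}

A single function describes the three regimes:
\begin{equation}\label{eq:S}
S(\tau)=\int_0^\tau\min\{1,u^{-p}\}\,du,
\qquad\text{so that, for }\tau\ge1,\quad
S(\tau)\asymp
\begin{cases}
\tau^{1-p}, & p<1,\\
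1+\log\tau, & p=1,\\
1, & p>1.
\end{cases}
\end{equation}
Up to constants, $S(\tau)$ is the squared norm of the part of the target that can be learned by time $\tau$. The right side of \eqref{eq:tail1} is sublinear in $r$, so the unlearned modes cannot sustain a larger norm.

\begin{proposition}[Predictor-norm scaling]\label{prop:norm}
For all $p>0$ and $0<s\le1$, we have $r(\tau)^2\asymp S(\tau)$ uniformly on $[1,\tau_+]$.
\end{proposition}
The proof is in Appendix~\ref{app:norm}.

\subsubsection{Loss in reparameterized time}

With $r$ known, we can evaluate the integral in \eqref{eq:tail2}. The result shows that modes with $\lambda_i\ll1/\tau$ still carry their share of the loss, which is of order $\tau^{-p}$.

\begin{proposition}[Common spectral law]\label{prop:loss}
Under Assumption~\ref{ass:small}, and for sufficiently small $c_0$, we have $\cL(\tau)\asymp\tau^{-p}$ uniformly on $[1,\tau_+]$.
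\end{proposition}
The proof is in Appendix~\ref{app:loss}.

\subsubsection{Loss in training time}

Fix any constant $\taue>0$. Define $\te$ and $t_+$ by $\tau(\te)=\taue$ and $\tau(t_+)=\tau_+$, and put $\bar t=t-\te$ and $\bar t_+=t_+-\te$. For large $\tau$, Proposition~\ref{prop:norm} gives $\bar t\asymp\tau S(\tau)^{-\gamma}$. Inverting this relation yields the main theorem of \citet{wkt}, who state it for one small choice of $\taue$.

\begin{theorem}[Training-time loss scaling]\label{thm:main}
Let $c_0>0$ be sufficiently small and let Assumption~\ref{ass:small} hold. There are constants $c,C,\bar t_0>0$, independent of $d$ and $s$, with the following property. For all sufficiently large $d$, with probability at least $1-Ce^{-cd}$,
\[
\cL(\te+\bar t)\asymp
\begin{cases}
\bar t^{\,-pL/[1+p(L-1)]}, & p<1,\\
\bar t^{\,-1}(\log\bar t)^{-(L-1)/L}, & p=1,\\
\bar t^{\,-p}, & p>1,
\end{cases}
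\qquad\text{uniformly for }\bar t_0\le\bar t\le\bar t_+.
\]
\end{theorem}
The proof is in Appendix~\ref{app:time}.

\section{Standard Initialization for Difficult Tasks}

Assumption~\ref{ass:small} serves only to control the term $s\,r^\gamma$ in \eqref{eq:tail2}. On difficult tasks this term becomes negligible as training proceeds. We thus recover the result of \citet{wkt} for $s=1$, along with all intermediate scales.

\begin{corollary}[Standard initialization]\label{cor:standard}
If $p<1$, the conclusion of Theorem~\ref{thm:main} holds for all $0<s\le1$. For $s=1$, with the same probability, $\cL(t)\asymp t^{-pL/[1+p(L-1)]}$ uniformly for $t_0\le t\le t_+$, where $t_0$ is a constant.
\end{corollary}
The proof is in Appendix~\ref{app:time}.

\section{Conclusion}

We derived the depth-dependent scaling law from the equation of the first layer and the sizes of the other layers. Neither the alignment of the layers nor the shape of the end-to-end preconditioner had to be estimated. Our argument shares the limits of the original theorem: it concerns scalar outputs and population gradient flow, and it gives rates only up to constants. For $p\ge1$ and standard initialization, it determines the predictor norm but not the sharp loss rate.

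\appendix

\section{Initialization Bounds and Layer Norms}\label{app:init}

Gradient flow satisfies $-\dot\cL=\sum_k\|\dot W_k\|_{\mathrm F}^2$. By Cauchy--Schwarz, the weights move at most $\sqrt{t\cL(0)}$ by time $t$. The polynomial system \eqref{eq:flow} therefore has a unique solution for all $t\ge0$.

\begin{lemma}\label{lem:init}
There is a constant $A$ such that, for each fixed $\eta>0$ and all sufficiently large $d$, the event
\[
\mathcal E:\qquad \max_k\|W_k(0)\|\le As,\qquad r(0)\ge(s/2)^L,\qquad \|\Sigma^{1/2}\theta(0)\|\le\eta s^L
\]
has probability at least $1-Ce^{-cd}$, where $c$ depends on $\eta$.
\end{lemma}

\begin{proof}
Let $G\in\mathbb R^{m\times n}$ and $h\in\mathbb R^n$ have independent standard Gaussian entries, let $f$ be $\ell$-Lipschitz, and let $z>0$. We use the bounds
\[
\Pr\bigl(\|G\|>\sqrt m+2\sqrt n\bigr)\le e^{-n/2},\quad
\Pr\bigl(\|h\|<\tfrac12\sqrt n\bigr)\le e^{-n/8},\quad
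\Pr\bigl(f(h)>\mathbb Ef(h)+z\bigr)\le e^{-z^2/(2\ell^2)}.
\]
They follow from \citet[Theorem~II.13]{ds}, \citet[Lemma~1]{lm} and \citet[Theorem~5.6]{blm}, respectively.

The first bound gives $\|W_k(0)\|\le As$. Conditionally on the layers above $k$, the vector $W_{L:k}^\top$ at time zero equals $s\|W_{L:k+1}\|\,h/\sqrt{n_{k-1}}$ for a standard Gaussian $h\in\mathbb R^{n_{k-1}}$. The second bound, used once per layer, thus gives $r(0)\ge(s/2)^L$. For $k=1$, the same representation gives $\|\Sigma^{1/2}\theta(0)\|\le A^{L-1}s^L\|\Sigma^{1/2}h\|/\sqrt d$. The function $\|\Sigma^{1/2}h\|$ is $\sqrt{c_\lambda}$-Lipschitz and has mean at most $\sqrt{\operatorname{tr}\Sigma}=o(\sqrt d)$. Apply the third bound with $z=\frac12\eta A^{1-L}\sqrt d$, and take a union bound.
\end{proof}

From now on we work on $\mathcal E$. The constant $\eta$ is fixed in Appendix~\ref{app:escape}.

\begin{lemma}\label{lem:layers}
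Whenever $r>0$, we have $\max_k\|W_k\|\lesssim\sigma+s$.
\end{lemma}

\begin{proof}
By \eqref{eq:flow}, $\dot W_kW_k^\top=W_{k+1}^\top\dot W_{k+1}$. Hence $W_kW_k^\top-W_{k+1}^\top W_{k+1}$ is constant, and its norm is at most $\varepsilon=2A^2s^2$. In particular, $\|W_k\|^2\le\|W_L\|^2+L\varepsilon$, so it suffices to bound $\|W_L\|$.

Put $v_k=W_{L:k+1}^\top\ne0$ and $q_k=\|v_{k-1}\|/\|v_k\|$. Then $v_{k-1}=W_k^\top v_k$, $q_L=\|W_L\|$ and $\prod_kq_k=\sigma^L$. For $k<L$, the identity $\|v_k\|^2=\langle W_{k+1}v_k,v_{k+1}\rangle$ gives $\|W_{k+1}v_k\|\ge q_{k+1}\|v_k\|$. Therefore
\[
q_k^2=\frac{\|W_k^\top v_k\|^2}{\|v_k\|^2}\ge\frac{\|W_{k+1}v_k\|^2}{\|v_k\|^2}-\varepsilon\ge q_{k+1}^2-\varepsilon,
\]
and so $\sigma^2\ge\min_kq_k^2\ge\|W_L\|^2-L\varepsilon$.
\end{proof}

\section{Escape from the Origin}\label{app:escape}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Take $\eta\le\min\{1,\sqrt{\lambda_1}\,\beta_1/2\}$, so that $|\theta_1(0)|\le\beta_1/2$. The constants in this proof do not depend on $\eta$. Since $p>0$, we have $\|\Sigma^{1/2}\beta\|\lesssim1$. Thus $\|g\|^2\lesssim\cL\le\cL(0)\lesssim1$. Expanding the square in $\cL$ gives
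\begin{equation}\label{eq:drop}
\cL(0)-\cL(t)\le\langle\Sigma\beta,\theta(t)-\theta(0)\rangle+\tfrac12\|\Sigma^{1/2}\theta(0)\|^2\lesssim r(t)+\eta s^L.
\end{equation}

\step{1}{Consequences of a lower bound on $r$.}
Suppose that $r\ge\rho s^L$ on $[0,t_1]$, and allow constants to depend on $\rho>0$. On this interval Lemma~\ref{lem:layers} gives $\|W_k\|\lesssim\sigma$ for all $k$. Together with $r\le\|W_1\|\|v\|$, this gives $\|v\|\asymp r^\gamma$. Moreover, $-\dot\cL\ge\|\dot W_1\|_{\mathrm F}^2=\|v\|^2\|g\|^2$. Hence \eqref{eq:scales} holds on $[0,t_1]$.

By \eqref{eq:flow}, $\|\dot W_k\|\lesssim r^\gamma$. The product rule then gives $\|\dot\theta\|\lesssim r^{2\gamma}$, that is, $\|\theta'\|\lesssim1$. Consequently $g_1=\lambda_1(\beta_1-\theta_1)\ge\lambda_1\beta_1/4$ as long as $t\le t_1$ and $\tau\le c$. Integrating $-\cL'\gtrsim g_1^2$, and using \eqref{eq:drop} and the monotonicity of $\cL$, we obtain
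\begin{equation}\label{eq:gain}
\min\{\tau(t_1),1\}\lesssim\cL(0)-\cL(t_1)\lesssim r(t)+\eta s^L\qquad\text{for all }t\ge t_1.
\end{equation}

\step{2}{The lower bound holds at all times.}
If $r$ never reaches $r(0)/2$, then $r\gtrsim s^L$ throughout. Otherwise let $t_1$ be the first time it does, and apply Step~1 with $\rho=2^{-L-1}$. Since $\|\theta'\|\lesssim1$, we have $\tau(t_1)\gtrsim r(0)\gtrsim s^L$. So \eqref{eq:gain} gives $r(t)\ge(c-\eta)s^L$ for all $t\ge t_1$. Fix $\eta\le c/2$.

In both cases $r\gtrsim s^L$ at all times, so Step~1 applies to every $t_1$ with one value of $\rho$. This proves \eqref{eq:scales}. The lower bound in \eqref{eq:early} follows from $r\gtrsim s^L$ and \eqref{eq:gain} with $t=t_1$. The upper bound follows from $r(0)\le(As)^L$ and $\|\theta'\|\lesssim1$.
\end{proof}

\section{Spectral Estimates and First-Layer Bounds}\label{app:spectral}

The function $S$ is increasing and concave, with $S(0)=0$. Hence
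\begin{equation}\label{eq:concave}
S(u)\ge\frac u\tau\,S(\tau)\quad(0<u\le\tau),\qquad S(\tau)\ge\max\{1,\tau^{1-p}\}\quad(\tau\ge1).
\end{equation}
By the definition of the projections, every $w\in\mathbb R^d$ satisfies
\begin{equation}\label{eq:split}
\|P_T\Sigma^{1/2}w\|^2\le\frac{c_\lambda}{T}\|P_Tw\|^2,\qquad \|Q_Tw\|^2\le\frac{T}{c_\lambda}\|\Sigma^{1/2}w\|^2.
\end{equation}
For the target, we have
\begin{equation}\label{eq:target}
\|P_T\Sigma^{1/2}\beta\|^2\lesssim T^{-p},\qquad \|Q_T\beta\|^2\lesssim S(T),\qquad\text{with $\asymp$ in both if }1\le T\le(d/2)^a.
\end{equation}
Indeed, for $T<1$ we have $P_T=I$ and $Q_T=0$, and the bounds are immediate. For $N=T^{1/a}\ge1$, use $\lambda_i\beta_i^2\asymp i^{-1-ap}$ and $\beta_i^2\asymp i^{-1+a(1-p)}$. Comparison with integrals gives
\[
\sum_{N<i\le2N}i^{-1-ap}\asymp\sum_{i>N}i^{-1-ap}\asymp T^{-p},\qquad \sum_{i\le N}i^{-1+a(1-p)}\asymp S(T).
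\]

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Fix $T$. The function $x(u)=\|W_1(u)P_T\|$ is locally Lipschitz, and $x(0)\le As$. By \eqref{eq:first} and \eqref{eq:scales}, we have $x\lesssim\sigma$ and $\|P_T\theta\|\lesssim r^\gamma x$. Then \eqref{eq:split} and \eqref{eq:target} give
\[
\|P_Tg\|\le\|P_T\Sigma\beta\|+\|P_T\Sigma\theta\|\lesssim T^{-(1+p)/2}+r^\gamma x/T.
\]
Since $W_1'=r^{-2\gamma}vg^\top$, almost everywhere $x'\le\|W_1'P_T\|\lesssim r^{-\gamma}\|P_Tg\|$. This proves \eqref{eq:key}. Multiplying by $x^{L-1}$, and using $x^{L-1}\lesssim r^\gamma$ in the first term, proves \eqref{eq:keyL}. Apply Gr\"onwall's inequality to each on $[0,\tau]$. The exponential factor is $e^{C\tau/T}\le e^{C/\kappa}$, so
\[
x(\tau)^L\lesssim s^L+\tau\,T^{-(1+p)/2},\qquad x(\tau)\lesssim s+T^{-(1+p)/2}\int_0^\tau r(u)^{-\gamma}\,du.
\]
Insert these bounds in $\|P_T\theta\|\lesssim r^\gamma x$.
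\end{proof}

At a maximum of a weighted loss the gradient is small, so most of the loss lies in the unlearned modes.

\begin{lemma}\label{lem:max}
There is a constant $\kappa\in(0,1]$ such that
\begin{equation}\label{eq:max}
\tau\cL(\tau)\lesssim\tau^{1-p}+\|P_{\kappa\tau}\theta(\tau)\|^2
\end{equation}
at every point where $\tau\cL(\tau)/S(\tau)$ or $\tau^p\cL(\tau)$ attains its maximum over $[1,\tau_+]$.
\end{lemma}

\begin{proof}
At $\tau=1$ the claim follows from $\cL\lesssim1$. At a maximum point $\tau>1$, the maximized function has nonnegative derivative. Since $S'\ge0$, this gives $-\tau\cL'\le\max\{1,p\}\cL$ in both cases. By \eqref{eq:scales}, $\tau\|g\|^2\le C_1\cL$ for a constant $C_1$.

Put $\kappa=\min\{1,c_\lambda/C_1\}$ and $T=\kappa\tau$. By \eqref{eq:split}, $\|Q_T\Sigma^{1/2}(\beta-\theta)\|^2\le(T/c_\lambda)\|g\|^2\le\cL$. Subtracting this from $\|\Sigma^{1/2}(\beta-\theta)\|^2=2\cL$, and using \eqref{eq:split} and \eqref{eq:target}, we get
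\[
\cL\le\|P_T\Sigma^{1/2}(\beta-\theta)\|^2\lesssim T^{-p}+\|P_T\theta\|^2/T.\qedhere
\]
\end{proof}

We use Lemma~\ref{lem:tail} with this value of $\kappa$ from now on.

\section{Predictor-Norm Scaling}\label{app:norm}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
On $[1,\tau_+]$, put $m=r^2/S$ and $y=\tau\cL/S$.

\step{1}{Upper bounds for $m$ and $y$.}
By \eqref{eq:tail1}, \eqref{eq:concave} and $s\le1$,
\[
\|P_{\kappa\tau}\theta\|^2\lesssim r^{2\gamma}S^{1/L}=m^\gamma S.
\]
By \eqref{eq:split} and \eqref{eq:target},
\[
\|Q_{\kappa\tau}\theta\|^2\le2\|Q_{\kappa\tau}\beta\|^2+2\|Q_{\kappa\tau}(\beta-\theta)\|^2\lesssim(1+y)S.
\]
Adding the two gives $m\lesssim1+y+m^\gamma$. Since $\gamma<1$, it follows that $m\lesssim1+y$ on the whole interval. At a maximum point of $y$, Lemma~\ref{lem:max} and \eqref{eq:concave} give
\[
y\lesssim1+m^\gamma\lesssim(1+y)^\gamma.
\]
Hence $\max y\lesssim1$, and therefore also $\max m\lesssim1$.

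\step{2}{Lower bound for $m$.}
Let $0<\alpha<1$ and $1/\alpha\le\tau\le\tau_+$. By \eqref{eq:split}, \eqref{eq:target} and $y\lesssim1$,
\[
\sqrt{m(\tau)}\ge\frac{\|Q_{\alpha\tau}\beta\|-\|Q_{\alpha\tau}(\beta-\theta)\|}{\sqrt{S(\tau)}}\ge c\sqrt{\frac{S(\alpha\tau)}{S(\tau)}}-C\sqrt\alpha,
\]
with $c,C$ independent of $\alpha$. The last expression does not involve $d$ or $s$. As $\tau\to\infty$ it tends to $c\,\alpha^{\max\{1-p,0\}/2}-C\alpha^{1/2}$, which is positive for a small fixed $\alpha$ because $p>0$. Thus $m\gtrsim1$ once $\tau$ exceeds a constant. Below that constant, $S\lesssim1$, and $r\gtrsim1$ by \eqref{eq:early}.
\end{proof}

None of the constants so far depends on the choice of $c_0\le2^{-a}$.

\section{Loss Scaling in Reparameterized Time}\label{app:loss}

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
Let $1\le\tau\le\tau_+$ and put $\omega(\tau)=s^2S(\tau)^\gamma\tau^{p-1}$. By \eqref{eq:S} and $\tau\le d^a$,
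\begin{equation}\label{eq:omega}
\omega(\tau)\lesssim
\begin{cases}
s^2\tau^{-(1-p)/L}, & p<1,\\
s^2(\log d)^\gamma, & p=1,\\
s^2d^{a(p-1)}, & p>1.
\end{cases}
\end{equation}
Assumption~\ref{ass:small} thus gives $\omega\lesssim\delta$. This is its only use, apart from ensuring $s\le1$.

\step{1}{The unlearned modes.}
For $0<u\le\tau$ we have $r(u)\gtrsim(u/\tau)\,r(\tau)$. This follows from \eqref{eq:early} if $u\le1$, and from Proposition~\ref{prop:norm} and \eqref{eq:concave} if $u\ge1$. Hence
\begin{equation}\label{eq:regular}
r(\tau)^\gamma\int_0^\tau r(u)^{-\gamma}\,du\lesssim\int_0^\tau(\tau/u)^\gamma\,du=L\tau.
\end{equation}
Inserting this and $r^2\asymp S$ in \eqref{eq:tail2} gives
\begin{equation}\label{eq:sharp}
\|P_T\theta(\tau)\|^2\lesssim\omega(\tau)\,\tau^{1-p}+\tau^2T^{-1-p}\qquad(T\ge\kappa\tau).
\end{equation}

\step{2}{Upper bound for $\cL$.}
At a maximum point of $\tau^p\cL$, combine \eqref{eq:max} with \eqref{eq:sharp} for $T=\kappa\tau$. This gives $\tau^p\cL\lesssim1+\omega\lesssim1$ at that point, and hence $\tau^p\cL\lesssim1$ on all of $[1,\tau_+]$.

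\step{3}{Lower bound for $\cL$.}
Let $B\ge1$ and $c_0\le2^{-a}/B$, so that $T=B\tau$ lies in $[1,(d/2)^a]$. By \eqref{eq:split}, \eqref{eq:target} and \eqref{eq:sharp},
\[
\sqrt{2\cL}\ge\|P_T\Sigma^{1/2}\beta\|-\sqrt{c_\lambda/T}\,\|P_T\theta\|
\ge T^{-p/2}\Bigl(c-\frac CB-C\sqrt{B^{p-1}\omega(\tau)}\Bigr),
\]
where $c,C$ do not depend on $B$, $c_0$ or $\delta$. First fix $B$ so that $C/B\le c/4$, and then any $c_0\le2^{-a}/B$. For sufficiently small $\delta$, the last term in the parentheses is also at most $c/4$. Thus $\cL\gtrsim\tau^{-p}$.
\end{proof}

\section{Loss Scaling in Training Time}\label{app:time}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on $\mathcal E$, which has the required probability. Proposition~\ref{prop:norm} and \eqref{eq:early} give $r^2\asymp S$ on $[\taue,\tau_+]$. Therefore
\[
\bar t=\int_{\taue}^\tau r(u)^{-2\gamma}\,du\asymp\int_{\taue}^\tau S(u)^{-\gamma}\,du.
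\]
In particular $\bar t\lesssim\tau$. For a large constant $\bar t_0$, the condition $\bar t\ge\bar t_0$ thus forces $\tau\ge2\max\{1,\taue\}$. The last integral is at least $(\tau-\taue)S(\tau)^{-\gamma}$ because $S$ increases, and at most $L\tau S(\tau)^{-\gamma}$ by \eqref{eq:concave}. Hence
\[
\bar t\asymp\tau S(\tau)^{-\gamma}\asymp
\begin{cases}
\tau^{[1+p(L-1)]/L}, & p<1,\\
\tau(\log\tau)^{-\gamma}, & p=1,\\
\tau, & p>1.
\end{cases}
\]
For $p=1$ and large $\bar t_0$, this gives $\log\bar t\asymp\log\tau$, and so $\tau\asymp\bar t(\log\bar t)^\gamma$. The other two cases give $\tau\asymp\bar t^{\,L/[1+p(L-1)]}$ and $\tau\asymp\bar t$. Substituting into $\cL\asymp\tau^{-p}$ from Proposition~\ref{prop:loss} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
For $p<1$ and $s\le1$, \eqref{eq:omega} gives $\omega(\tau)\lesssim\tau^{-(1-p)/L}$. Steps~1 and~2 of Appendix~\ref{app:loss} therefore apply unchanged, and Step~3 applies once $\tau$ exceeds a constant. The preceding proof then goes through with a larger $\bar t_0$. If $s=1$, then $r\gtrsim1$ by \eqref{eq:early}. Hence $\te\lesssim1$, and $t\asymp\bar t$ once $t$ exceeds a constant.
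\end{proof}

\end{document}
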